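# The Price of Differential Privacy in the Pufferfish Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Pufferfish protects specified secrets against specified priors, and it is meant to permit useful releases that differential privacy (DP) forbids. Bai et al. recently argued that this freedom disappears once mechanisms must compose. We determine how much utility is at stake, for tables whose records are drawn from an unknown decomposable Markov network.

We prove that every $(\epsilon,\delta)$-Pufferfish mechanism on $n$ records, composable or not, can be simulated by an $(\epsilon,\delta)$-DP mechanism on $O(n^{1+w})$ records. Here $w$ is the fractional number of secrets needed to cover a clique of the network. The bound includes $\delta=0$ and does not depend on the sizes of the attribute domains.

For $w>1$ the bound is tight up to logarithmic factors, even for pure Pufferfish mechanisms that compose linearly. The lower bound uses a new family of mechanisms that compose with each other and with all pure DP mechanisms, although they answer arbitrary symmetric queries almost exactly. For Markov chains with single-entry secrets, the price of DP is cubic.

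## 1 Introduction

Differential privacy [12] compares the behavior of a mechanism on neighboring datasets. Pufferfish [17] instead compares the beliefs of an attacker before and after a release, which makes it attractive for correlated data. Its main weakness is that its guarantees need not survive composition.

Bai, He, Gu, Kifer and Maeng [2] derived necessary conditions for linear composition and showed how to turn per-entry DP mechanisms into composable Pufferfish mechanisms. They concluded that adapting DP is essentially inevitable, and recommended building Pufferfish systems on DP libraries. They also conjectured that composable $(\epsilon,\delta)$-Pufferfish mechanisms must satisfy $(\epsilon,\delta)$-DP.

Their necessary conditions compare a dataset with *some* datasets in which the secret differs, and those need not be its neighbors. The conditions therefore leave open the question a system designer faces:

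> *If a task can be solved under composable Pufferfish, can it be solved under DP, and with how much more data?*

We answer this for tables whose records are independent draws from an unknown decomposable Markov network. A record may be one user's trajectory, or the health states of a household. The answer depends on a single number $w\ge 1$, the *width* of the secrets and the network (Definition 3). Say that one mechanism *simulates* another if their output distributions are close under every distribution in the model.

**Main Theorem.** *Fix the network, the secrets, and $0<\epsilon\le 1$. Let $N^*(n)$ be the least number of records with which $(\epsilon,\delta)$-DP mechanisms can simulate, to total variation $1/2$, every $(\epsilon,\delta)$-Pufferfish mechanism on $n$ records over any finite attribute domains. If $w>1$, then*

$$N^*(n)=\widetilde\Theta\big(n\cdot\min\{n^{w},\,1/\delta\}\big).$$

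*The answer is unchanged if only linearly composable Pufferfish mechanisms must be simulated, and if DP is relaxed to per-entry DP. The upper bound also holds for $w=1$.*

Here $\widetilde\Theta$ hides powers of $\log n$, and $1/0=\infty$. For small $\delta$ the theorem gives the following values.

| Correlation within a record | Secrets | Records needed by DP |
|---|---|---|
| Markov chain or tree | single entries | $n^3$ |
| chordal network of treewidth $k\ge1$ | single entries | $n^{k+2}$ |
| arbitrary, on $r$ attributes | any $k<r$ entries jointly | $n^{1+r/k}$ |

The proof has three parts.

- **Composition does not force DP (Section 4).** We give a family of mechanisms that return exact answers with high probability whenever every secret value is frequent. They compose linearly and adaptively under pure Pufferfish, against all i.i.d. priors, and they can be mixed with pure DP mechanisms. This refutes the conjecture of [2] for the usual neighbor relations.
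- **Uncertainty about the prior does force DP, in terms of utility (Section 5).** One resampling step, placed in front of any $(\epsilon,\delta)$-Pufferfish mechanism, makes it $(\epsilon,\delta)$-DP and nearly preserves its output distribution. No composition property is assumed.
- **The resulting exponent is optimal (Section 6).** For every network and set of secrets with $w>1$, a mechanism from Section 4 solves a task on which per-entry DP needs $\widetilde\Omega(n^{1+w})$ records.

Complete proofs are in the appendix.

## 2 Background and Notation

A record has $r$ attributes. Attribute $a$ takes values in a finite set $A_a$ with at least two elements. For $U\subseteq[r]$, let $A_U=\prod_{a\in U}A_a$, and let $z_U$ be the projection of a record $z$ onto $U$. A dataset $D$ is a list of records. We write $Z^1,Z^2,\dots$ for the records of a random dataset and $\mathrm{TV}$ for total variation distance. Logarithms are natural.

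### 2.1 Differential Privacy

**Definition 1 (DP [12, 13]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if

$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$$

for all events $E$ and all $D,D'$ that differ in the contents of one record. It is *per-entry* $(\epsilon,\delta)$-DP if this holds whenever $D,D'$ differ in one attribute of one record. The case $\delta=0$ is called *pure*.

We use two standard facts [13]. Under adaptive composition, both parameters add. Across $k$ changes, they become $k\epsilon$ and $\delta(e^{k\epsilon}-1)/(e^\epsilon-1)$.

### 2.2 Pufferfish for Tables with Correlated Attributes

**Priors.** The network is given by nonempty *bags* $B_1,\dots,B_t$ that cover $[r]$. For $j>1$, the *separator* $S_j=B_j\cap(B_1\cup\dots\cup B_{j-1})$ must lie inside one earlier bag, and $S_1=\emptyset$. The maximal cliques of any chordal graph can be ordered in this way. The model $\mathcal P$ consists of all record distributions of the form

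$$P(z)=\prod_{j=1}^t\psi_j(z_{B_j}),\qquad \psi_j\ge0 .$$

The priors are $P^n$ for $P\in\mathcal P$. The bags $\{j,j+1\}$ give all Markov chains of length $r$, not necessarily time-homogeneous. The single bag $[r]$ gives all distributions.

**Secrets.** Let $\mathcal H$ be a family of nonempty attribute sets, called *scopes*. Each scope lies in a bag, and every singleton is a scope. A secret is a statement "$Z^i_H=u$" with $H\in\mathcal H$. The set of records $\{z:z_H=u\}$ is called a *cell*.

**Definition 2 (Pufferfish [17]).** A mechanism $\mathcal M$ on $n$ records is $(\epsilon,\delta)$-Pufferfish if

$$\Pr[\mathcal M(Z)\in E\mid Z^i_H=u]\le e^\epsilon\Pr[\mathcal M(Z)\in E\mid Z^i_H=v]+\delta,\qquad Z\sim P^n,$$

for all $P\in\mathcal P$, $i\in[n]$, $H\in\mathcal H$, all events $E$, and all $u,v\in A_H$ of positive probability.

Conditioning on part of a scope gives a mixture of conditionings on the whole scope. We may therefore assume that $\mathcal H$ is closed under taking nonempty subsets. We call the bags and scopes together the *schema*, and put $\ell=|\mathcal H|+t$. Note that $r\le\ell$.

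**Definition 3 (Width).** Let $\rho^*(U)$ be the least total weight that can be placed on scopes $H\subseteq U$ so that each attribute of $U$ lies in scopes of total weight at least 1. Weights are nonnegative. The width of the schema is $w=\max_j\rho^*(B_j)$.

This is the fractional hypertree width [16] of the decomposition with respect to the scopes. Since $\mathcal H$ is closed under subsets, $\rho^*$ is monotone. For single-entry secrets, $w$ is the size of the largest bag. We need the following bound on the size of a join.

**Fact 1 ([16]; [1, Lemma 2]).** If $C_H\subseteq A_H$ and $|C_H|\le m$ for every scope $H$, then at most $m^{\rho^*(U)}$ tuples $y\in A_U$ satisfy $y_H\in C_H$ for all scopes $H\subseteq U$.

### 2.3 Trust and Utility Model

A trusted curator holds the data, and the attacker sees only the outputs. We compare utility in a way that does not depend on the task.

**Definition 4 (Simulation).** A mechanism $\mathcal M'$ on $N$ records *$\eta$-simulates* a mechanism $\mathcal M$ on $n$ records if $\mathrm{TV}(\mathcal M'(P^N),\mathcal M(P^n))\le\eta$ for all $P\in\mathcal P$.

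A *statistical task* assigns a set of correct answers to each $P$ in some subset of $\mathcal P$. If $\mathcal M$ is correct with probability $p$, then an $\eta$-simulation of it is correct with probability at least $p-\eta$.

## 3 Related Work

***Inevitability of DP.*** Kifer and Machanavajjhala [17] showed that Pufferfish with whole-record secrets equals DP when the priors are all product distributions. Their argument gives each record its own distribution, so that the attacker can know all other records. Priors of the form $P^n$ do not allow this.

Bai et al. [2] derived the necessary-for-composition (NfC) constraints, and argued that post-processing reduces them to pairwise inequalities. We do not use that step, which appears to be incorrect. A weighted geometric mean is concave and homogeneous, so every NfC constraint survives post-processing (compare [14, Proposition 13]).

Blanc, Pires and Pitassi [5] proved that any privacy measure satisfying four axioms is polynomially equivalent to approximate DP on statistical tasks. They build on the equivalences of Bun et al. [7], and we follow this way of comparing definitions. Their axioms include strong composition and invariance under remapping the domain, which Pufferfish does not provide in general. Our theorem assumes neither, covers pure DP, and identifies the optimal exponent.

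***From DP to Pufferfish.*** Ghosh and Kleinberg [15], Song et al. [19] and Bai et al. [2] bound the Pufferfish parameter of DP mechanisms. Our translation runs in the opposite direction.

***Exact Answers under Uncertain Priors.*** The attacker's uncertainty is known to protect exact counts and other symmetric queries [3, 4, 6], and thresholding is known to help [9]. Section 4 builds on these ideas. It gives a pure guarantee for arbitrary symmetric queries, against every i.i.d. prior, with linear composition.

***Techniques.*** Resampling with replacement is a standard way to pass between distributions and datasets [8, 11]. Privacy analyses of the bootstrap, such as [20], start from a mechanism that is already DP. We also use private selection of frequent values [10, 18], and the product instances that show Fact 1 is tight [1, Lemma 4].

## 4 Composition without Differential Privacy

Call a dataset *$K$-full* if every cell contains at least $K$ of its records.

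**Example 1.** Let $\varphi$ be any query that ignores the order of the records and has a finite range $\Omega$. Fix $0<\beta<1$. On input $D$:

- if $D$ is not $K$-full, output a uniform element of $\Omega$;
- if $D$ is $K$-full, output $\varphi(D)$ with probability $1-\beta$, and a uniform element of $\Omega$ otherwise.

The threshold is not noisy, and the sensitivity of $\varphi$ plays no role. The mechanism satisfies the following definition with $L=\log(|\Omega|/\beta)$.

**Definition 5 (Gated Mechanism).** A mechanism is *$(K,L)$-gated* if:

1. its output distribution does not depend on the order of the records;
2. its output distribution is the same on all datasets that are not $K$-full;
3. $\Pr[\mathcal M(D)=\omega]\le e^L\Pr[\mathcal M(D')=\omega]$ for all $D,D',\omega$.

In this section all ranges are countable.

**Theorem 1 (Composition of Gated Mechanisms).** *Let $0<\epsilon\le1$ and $L\ge1$, and let $K$ be an integer with*

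$$K\ge600\,L\max\{\epsilon^{-2},\ \epsilon^{-1}\log(2n)\}.$$

*Consider any adaptive composition of $k\ge1$ mechanisms that are $(K,L)$-gated and of pure DP mechanisms whose parameters sum to at most $\gamma$. It satisfies $(k\epsilon+7\gamma,0)$-Pufferfish. This holds for every prior $P^n$, even when $P\notin\mathcal P$.*

*Proof sketch.* By symmetry, the posterior probability of a secret is essentially the posterior expected count of its cell, divided by $n$. If the prior expected count is far below $K$, the gate is almost surely closed. Otherwise the count is concentrated, and a likelihood with range $e^{kL}$ changes its mean by a relative amount $O(\sqrt{kL/K})$. Once $kL$ is comparable to $K$, a cruder bound of $O(kL/K+\log n)$ on the loss suffices. ∎

**Corollary 1.** *For all $0<\epsilon\le1$, $\epsilon'<\infty$ and $\delta'<1$, there is a mechanism whose $k$-fold composition is $(k\epsilon,0)$-Pufferfish for every $k$, but which is not per-entry $(\epsilon',\delta')$-DP.*

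*Proof.* Apply Example 1 to the parity of $n$ one-bit records. Choose $\beta$ with $1-\beta/2>e^{\epsilon'}\beta/2+\delta'$. For large $n$ we can take $K$ as in Theorem 1 with $n\ge2K+1$. Then some two neighboring datasets are both $K$-full, and they violate the DP inequality. ∎

Gated mechanisms do satisfy the pairwise inequalities of [2], even with parameter 0. A $K$-full dataset can be paired with a reordering in which the secret differs, and any other dataset can be paired with another that is not $K$-full. So those inequalities can hold for mechanisms far from every DP library.

## 5 Translating Any Pufferfish Mechanism into Differential Privacy

Although a Pufferfish mechanism need not be DP, it becomes DP when its input is prepared in the right way.

**Theorem 2 (Translation from Pufferfish to DP).** *Let $0<\epsilon,\eta\le1$ and*

$$N\ \ge\ \frac{2^{14}\,\ell^2\,n\,(2^{11}\ell n)^{w}}{\epsilon\eta}.$$

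*There is a randomized map $\mathcal R$ from $N$ records to $n$ records with the following property. For every $\delta\ge0$ and every $(\epsilon,\delta)$-Pufferfish mechanism $\mathcal M$ on $n$ records, the mechanism $\mathcal M\circ\mathcal R$ is $(\epsilon,\delta)$-DP and $\eta$-simulates $\mathcal M$.*

The map $\mathcal R$ fits a distribution in $\mathcal P$ to the data and samples from it. This has two effects. First, the input to $\mathcal M$ comes from a prior that $\mathcal M$ defends against, whatever the real dataset is. Second, Pufferfish makes $\mathcal M$ insensitive to anything that happens inside a cell of probability well below $1/n$.

Noise is therefore needed only for tuples all of whose secret values are frequent. By Fact 1, there are $O(n^w)$ such tuples in each bag. Unit noise on each of their counts is invisible to $n$ samples once $N\gg n\cdot n^w$.

### 5.1 The Resampling Map

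Set

$$m=2^{11}\ell n,\qquad T=N/m,\qquad \alpha=\epsilon/(8\ell),\qquad W=2\ell m^w .$$

The hypothesis of Theorem 2 then reads $N\ge1024\,nW/(\alpha\eta)$. For $y\in A_U$, let $c(y)$ be the number of records of $D$ with projection $y$. The empty tuple has count $N$.

**Step 1: select frequent values.** For each scope $H$ and each $u\in A_H$, independently put $u$ in a set $C_H$ with probability

$$\begin{cases}0& c(u)\le T,\\ \big(1+e^{-\alpha(c(u)-2T)}\big)^{-1}& T<c(u)<3T,\\ 1& c(u)\ge3T.\end{cases}$$

A cell $\{z_H=u\}$ is *rare* if $u\notin C_H$. A tuple $y\in A_U$ is *common* if $y_H\in C_H$ for all scopes $H\subseteq U$. Projections of common tuples are common, and so is the empty tuple.

**Step 2: perturb counts.** For each bag $j$, form the following *counters*:

- $c(y)$, for each common $y\in A_{B_j}$;
- $b_j(s)$, for each common $s\in A_{S_j}$, which counts the records $z$ with $z_{S_j}=s$ and $z_{B_j}$ not common.

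Add independent integer noise $\xi$ with $\Pr[\xi=i]\propto e^{-\alpha|i|}$ to each counter, and replace negative results by 0. Call the results $\tilde c_j(y)$ and $\tilde b_j(s)$. Let $Y$ denote the sets $C_H$ together with these noisy counters.

**Step 3: fit the model.** For $y\in A_{B_j}$ and $s=y_{S_j}$, define $\tilde q_j(y)$ as follows, with $0/0=0$.

- If $s$ is not common, put $\tilde q_j(y)=c(y)/c(s)$.
- If $s$ is common, list the $B_j$-projections of the $b_j(s)$ records, with multiplicity, sorted in a fixed order of $A_{B_j}$. Keep at most the first $\tilde b_j(s)$ items. Let $a(y)=\tilde c_j(y)$ if $y$ is common, and otherwise let $a(y)$ be the number of kept copies of $y$. Put

$$\tilde q_j(y)=\frac{a(y)}{d_j(s)},\qquad d_j(s)=\tilde b_j(s)+\sum_{\text{common }y':\ y'_{S_j}=s}\tilde c_j(y').$$

Let $Q_{D,Y}(z)=\prod_j\tilde q_j(z_{B_j})$, and let $\tilde P_{D,Y}$ be its normalization. If $Q_{D,Y}=0$, use a fixed point mass instead. In all cases $\tilde P_{D,Y}\in\mathcal P$. This step is defined for any pair $(D,Y)$, even when $Y$ was computed from a different dataset.

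**Step 4: sample.** Output $n$ independent records from $\tilde P_{D,Y}$.

The map $\mathcal R$ is not private by itself, since it can copy a unique record verbatim.

*Proof sketch of Theorem 2.* The summary $Y$ is DP, up to an exponentially small failure probability. For fixed $Y$, changing one record changes $Q_{D,Y}$ only inside $6t$ rare cells. The truncated lists in Step 3 ensure this while keeping the total mass at most 1. Pufferfish allows us to delete those cells from both fitted distributions at small cost, after which the two coincide.

Pufferfish also forces the output laws under any two priors to be within a factor $e^{O(n)}$, up to the $\delta$ term. This absorbs the exponentially small failure probabilities, so no additional $\delta$ appears. Accuracy follows from Fact 1 and a birthday bound. ∎

### 5.2 Consequences

Since records are independent under $P^n$, $(\epsilon,\delta)$-DP implies $(\epsilon,\delta)$-Pufferfish. Hence any collection of Pufferfish mechanisms, each given its own fresh run of $\mathcal R$, obeys every composition theorem of DP. This includes mechanisms that would suffer the privacy collapse described in [2] if run directly.

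Lower bounds transfer in the other direction. Fix the schema, $\epsilon$ and $\eta$. If a task needs $N_0$ records for success probability $p-\eta$ under $(\epsilon,\delta)$-DP, then it needs $\Omega(N_0^{1/(1+w)})$ records for success probability $p$ under $(\epsilon,\delta)$-Pufferfish. In particular, if its sample complexity under pure DP grows without bound with the domain size, the same is true under pure Pufferfish.

## 6 Optimality of the Translation

**Example 2.** Each record is a trip $(a,b)$ between two of $m\approx n/\log^2n$ places. Most trips follow a public list of $O(m)$ routes, which makes every place a frequent origin and a frequent destination. A fraction $4/n$ of the trips follow one of $\Theta(m^2)$ unlisted routes. The task is to name an unlisted route that is really used.

A sample of $n$ trips is likely to be $K$-full and to contain such a route, so Example 1 can report it. A DP mechanism gains almost nothing until a typical unlisted route has a constant chance of appearing in the data. That takes about $nm^2\approx n^3$ trips. The next theorem extends this example to every schema with $w>1$.

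**Theorem 3 (Lower Bound).** *Fix a schema with $w>1$, and fix $0<\epsilon\le1$ and $0<\epsilon'<\infty$. There is $c_0>0$ such that, for all large $n$, there are attribute domains and a statistical task with the following properties.*

1. *A gated mechanism on $n$ records, which meets the hypothesis of Theorem 1 with parameter $\epsilon$, is correct with probability at least $0.9$ on every instance.*
2. *If a per-entry $(\epsilon',\delta)$-DP mechanism on $N$ records is correct with probability at least $0.2$ on every instance, then*

$$N\ge c_0\,n\cdot\min\big\{(n/\log^2n)^w,\ 1/\delta\big\}.$$

*Proof of the Main Theorem.* Theorem 2 gives $N^*(n)=O(n^{1+w})$. For $0<\delta<1$, running $\mathcal M$ on a uniformly random $n$-subset of $\lceil n/\delta\rceil$ records is $(0,\delta)$-DP and simulates $\mathcal M$ exactly.

For the lower bound, a $1/2$-simulation of the mechanism in Theorem 3 is correct with probability at least $0.4$. That mechanism is pure and linearly composable, and Theorem 3 applies to per-entry DP. So the two bounds match in each of the stated variants. ∎

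## 7 Conclusions and Future Work

On statistical tasks over decomposable Markov networks, DP can reproduce everything that Pufferfish can do. The cause is the range of priors that the curator defends against, and composition is not needed for it. When $w>1$, the worst-case price is $n^{1+w}$ records in place of $n$, and requiring composition does not lower it.

Three cases remain open. When $w=1$, as with whole-record secrets, we prove the upper bound $O(n^2)$ but no matching lower bound. Our resampling map uses a chordal network. Finally, our priors have independent records, so a single long trajectory is not covered.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Fix the analyst's coins and a possible transcript $\omega$. Put $\Lambda=kL\ge1$ and $\sigma=\sqrt{\Lambda/K}$. The likelihood of $\omega$ is a product $f(D)g(D)$ of positive functions, where:

- $f$ comes from the gated mechanisms. It is symmetric, it is constant on datasets that are not $K$-full, and $\max f\le e^\Lambda\min f$.
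- $g$ comes from the DP mechanisms. It changes by a factor at most $e^\gamma$ when one record changes.

Define probability measures $\nu\propto gP^n$ and $\pi\propto fgP^n$ on datasets. Then $\pi$ is the posterior, and $\pi\le e^\Lambda\nu$.

**Reduction to counts.** Fix a cell $\Gamma$ with $p=P(\Gamma)>0$, and let $X$ be the number of records in $\Gamma$. By Bayes' rule,

$$\Pr[\omega\mid Z^i\in\Gamma]/\Pr[\omega]=\pi(Z^i\in\Gamma)/p .$$

Swapping two records preserves $fP^n$ and changes $g$ by a factor at most $e^{2\gamma}$. So the right side is within a factor $e^{2\gamma}$ of

$$R(\Gamma)=\mathbb E_\pi X/(np).$$

It suffices to prove that, for any two cells of positive probability,

$$\log\big(R(\Gamma)/R(\Gamma')\big)\le3\gamma+k\epsilon. \tag{1}$$

**Estimates from concentration.** Put $\lambda_\pm=e^{\pm\gamma}np$. Under $\nu$, given all other records, record $i$ lies in $\Gamma$ with probability between $\lambda_-/n$ and $\lambda_+/n$. By averaging, the same holds given any subset of the other records. Revealing records one at a time gives, for $s\ge0$ and $j\ge1$,

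$$\mathbb E_\nu e^{sX}\le e^{\lambda_+(e^s-1)},\qquad \mathbb E_\nu e^{-sX}\le e^{\lambda_-(e^{-s}-1)},\qquad \mathbb E_\nu\binom Xj\le\frac{\lambda_+^j}{j!}.$$

By Jensen's inequality, $\exp(\pm s\,\mathbb E_\pi X)\le e^\Lambda\,\mathbb E_\nu e^{\pm sX}$. For the upper bound, use $e^s-1\le s+s^2$ on $[0,1]$ with $s=\sqrt{\Lambda/\lambda_+}$. For the lower bound, use $e^{-s}-1\le-s+s^2/2$ with $s=\sqrt{2\Lambda/\lambda_-}$. This gives

$$\mathbb E_\pi X\le\lambda_++2\sqrt{\Lambda\lambda_+}\quad(\text{if }\lambda_+\ge\Lambda),\qquad \mathbb E_\pi X\ge\lambda_--\sqrt{2\Lambda\lambda_-}. \tag{2}$$

**Estimates from the gate.** Suppose that at most $K-2$ records other than record $i$ lie in $\Gamma$. Then the dataset is not $K$-full, whatever record $i$ is. So record $i$ has the same conditional law under $\pi$ as under $\nu$. Summing over $i$,

$$\mathbb E_\pi[X\mathbf 1_{X\le K-1}]\le\lambda_+,\qquad \mathbb E_\pi X\ge\lambda_-\,\pi(X\le K-2).$$

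Let $\tau=e^\Lambda\lambda_+^{K-1}/(K-1)!$. Since $X\mathbf 1_{X\ge K}\le K\binom XK$, we have $\mathbb E_\pi[X\mathbf 1_{X\ge K}]\le\lambda_+\tau$. Also, $\pi(X\ge K-1)$ is at most $\mathbb E_\pi\binom X{K-1}\le\tau$, and at most $\mathbb E_\pi X/(K-1)$. Therefore

$$\lambda_-(1-\tau)\le\mathbb E_\pi X\le\lambda_+(1+\tau), \tag{3}$$

$$\mathbb E_\pi X\ge\frac{\lambda_-}{1+\lambda_-/(K-1)}. \tag{4}$$

**Case $\sigma\le1/16$.** Here $K\ge256\Lambda$. We claim that

$$\lambda_-e^{-\gamma-12\sigma}\le\mathbb E_\pi X\le\lambda_+e^{6\sigma}. \tag{5}$$

If $\lambda_+\le K/8$, then

$$\tau\le e^\Lambda\Big(\frac{e\lambda_+}{K-1}\Big)^{K-1}\le e^{\Lambda-K+1}\le e^{-K/2}\le\sigma,$$

and (3) gives (5).

If $\lambda_+>K/8$, then (2) gives the upper bound in (5). When $\lambda_-\ge K/16$, it also gives $\mathbb E_\pi X\ge\lambda_-(1-6\sigma)\ge\lambda_-e^{-12\sigma}$. When $\lambda_-<K/16$, we have $e^{2\gamma}=\lambda_+/\lambda_->2$. Then $1+\lambda_-/(K-1)<\sqrt2<e^\gamma$, and (4) gives the lower bound.

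By (5), the left side of (1) is at most $3\gamma+18\sigma$. Since $K\ge324L/\epsilon^2$, we have $18\sigma\le\sqrt k\,\epsilon\le k\epsilon$.

**Case $\sigma>1/16$.** If $\lambda_+\le e^{-\Lambda/(K-1)}$, then $\tau\le1$, so $\mathbb E_\pi X\le2\lambda_+$. Otherwise $\mathbb E_\pi X\le n\le ne^{\Lambda/(K-1)}\lambda_+$. Together with (4) and $\lambda_-\le n$, this gives

$$\lambda_-/(2n)\le\mathbb E_\pi X\le2n\,e^{2\sigma^2}\lambda_+ .$$

So the left side of (1) is at most

$$2\gamma+2\sigma^2+2\log(2n)\le2\gamma+515\,\sigma^2\log(2n)\le2\gamma+k\epsilon,$$

where we used $256\sigma^2>1$ and then $K\ge515L\log(2n)/\epsilon$. ∎

### A.2 What Pufferfish Implies across Priors

Let $\mathcal M$ be $(\epsilon,\delta)$-Pufferfish on $n$ records, and fix an event $E$. Put $\kappa=e^\epsilon-1\le2\epsilon$ and

$$G(P)=\Pr[\mathcal M(P^n)\in E]+\delta/\kappa .$$

**Lemma 1.** *Let $P\in\mathcal P$, and let $\Gamma$ be a cell with $0<P(\Gamma)<1$. For $x\in[0,1]$, put $P_x=xP(\cdot\mid\Gamma)+(1-x)P(\cdot\mid\Gamma^c)$. Then $P_x\in\mathcal P$, and $G(P_x)\le e^{n\kappa|x-x'|}G(P_{x'})$ for all $x,x'\in[0,1]$.*

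*Proof.* The distribution $P_x$ is $P$ times a function of one scope. That scope lies in a bag, so $P_x\in\mathcal P$.

Let $F(x)=\Pr[\mathcal M(P_x^n)\in E]$, which is a polynomial in $x$. For $0<x<1$, let $a_i$ and $b_i$ be the probabilities of $E$ under $P_x^n$, given $Z^i\in\Gamma$ and given $Z^i\notin\Gamma$ respectively. The product rule gives $F'(x)=\sum_i(a_i-b_i)$. Also $F(x)=xa_i+(1-x)b_i\ge\min\{a_i,b_i\}$.

Conditioning on $Z^i\notin\Gamma$ is a mixture of conditionings on the other values of the scope. Hence Definition 2, applied to $P_x$, gives $a_i\le e^\epsilon b_i+\delta$ and $b_i\le e^\epsilon a_i+\delta$. It follows that

$$|a_i-b_i|\le\kappa\min\{a_i,b_i\}+\delta\le\kappa\,G(P_x).$$

So $|\frac d{dx}G(P_x)|\le n\kappa\,G(P_x)$, and Grönwall's inequality finishes the proof. ∎

**Lemma 2.** *Let $P,P'\in\mathcal P$.*

*(a) If $U$ is a union of cells with $P(U)=p\le1/2$, then $P(\cdot\mid U^c)\in\mathcal P$. Moreover, $G(P)$ and $G(P(\cdot\mid U^c))$ are within a factor $e^{2n\kappa p}$ of each other.*

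*(b) $G(P)\le e^{3rn\kappa}G(P')$.*

*Proof.* (a) Condition on the complements of the cells, one at a time. Let $p_i$ be the mass of the $i$th cell just before it is removed. By Lemma 1, this step costs a factor at most $e^{n\kappa p_i}$. Since $\prod_i(1-p_i)=1-p$, we have $\sum_ip_i\le-\log(1-p)\le2p$.

(b) Choose $z$ in the support of $P$, and condition on its $r$ attributes in turn. This reaches the point mass at $z$, at a cost of at most $e^{n\kappa}$ per step. In the same way, pass from $P'$ to a point mass at some $z'$.

Point masses that differ in one attribute are the endpoints of a path as in Lemma 1, because their average is a product distribution and so lies in $\mathcal P$. At most $r$ further steps therefore connect $z$ to $z'$. ∎

### A.3 Accuracy of the Resampling Map

For a dataset $D$ of $N$ records and $y\in A_{B_j}$, put $q_j(y)=c(y)/c(y_{S_j})$, and let $\hat P_D(z)=\prod_jq_j(z_{B_j})$. Each separator lies in an earlier bag. So induction on $j$ shows that $\hat P_D$ is a distribution whose marginal on each bag is $c(\cdot)/N$.

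**Lemma 3.** *Let $P\in\mathcal P$ and $D\sim P^N$. Given $D$, draw $Z^1,\dots,Z^n$ independently from $\hat P_D$. The unconditional law of $(Z^1,\dots,Z^n)$ is within total variation $tn^2/(2N)$ of $P^n$.*

*Proof.* The blocks $V_j=B_j\setminus S_j$ partition $[r]$. Under $P$, the law of block $V_j$ given the earlier blocks depends only on the attributes in $S_j$. For $j=t$, this holds because $V_t$ occurs only in $\psi_t$. Summing out $V_t$ leaves a function of $S_t$, which can be absorbed into an earlier bag, and induction gives the claim for all $j$.

Generate $D$ and the $Z^i$ together, block by block. At stage $j$, first choose for each $i$ an index $I_{ij}$, uniformly among the records of $D$ that agree with $Z^i$ on $S_j$. Then reveal block $V_j$ of all records of $D$, and copy that block from record $I_{ij}$ to $Z^i$.

Given $D$, this produces independent samples from $\hat P_D$. Each $I_{ij}$ is uniform on $[N]$, because $Z^i_{S_j}$ has law $c(\cdot)/N$. So the probability that $I_{ij}=I_{i'j}$ for some $j$ and some $i\ne i'$ is at most $tn^2/(2N)$.

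Now condition on everything revealed before block $V_j$, including the indices $I_{ij}$. The $V_j$-blocks of the records of $D$ are independent and follow the conditional laws of $P$. If the $I_{ij}$ are distinct, the same is true of the copied blocks.

Define $Z^*$ to follow $Z$ until the first stage with a repeated index, and to use fresh draws from the conditionals of $P$ from that stage on. Then $Z^*\sim P^n$, and $Z^*=Z$ unless an index repeats. ∎

Given $D$ and $Y$, define the true counters of $D$ using the sets $C_H$ recorded in $Y$. Let $\mathrm{err}(D,Y)$ be their $\ell_1$ distance from the noisy counters in $Y$.

**Lemma 4.** *For all $D$ and $Y$,*

$$\mathrm{TV}(\tilde P_{D,Y},\hat P_D)\le\|Q_{D,Y}-\hat P_D\|_1\le2\,\mathrm{err}(D,Y)/N .$$

*Proof.* For each $s$, the values of $\tilde q_j$ on the extensions of $s$ sum to at most 1. So $Q=Q_{D,Y}$ has total mass at most 1. Normalizing a nonzero $Q$ moves it by $1-\|Q\|_1\le\|Q-\hat P_D\|_1$ in $\ell_1$. This gives the first inequality, which is trivial when $Q=0$.

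For the second, write

$$Q-\hat P_D=\sum_j\Big(\prod_{i<j}q_i\Big)(\tilde q_j-q_j)\Big(\prod_{i>j}\tilde q_i\Big).$$

Take absolute values, and sum out the blocks in reverse order. This gives

$$\|Q-\hat P_D\|_1\le\frac1N\sum_j\sum_{s\in A_{S_j}}c(s)\sum_{y:\,y_{S_j}=s}|\tilde q_j(y)-q_j(y)| .$$

Only common $s$ with $c(s)>0$ contribute. For such a pair $(j,s)$, let $e_{j,s}$ be the total error of the counter $b_j(s)$ and the counters of the common extensions of $s$. Write $d=d_j(s)$, and view $a$ and $c$ as vectors indexed by the extensions of $s$.

Truncation discards $\max\{b_j(s)-\tilde b_j(s),0\}$ items, so $\|a-c\|_1\le e_{j,s}$. Also $|d-c(s)|\le e_{j,s}$ and $\|a\|_1\le d$. If $d>0$, the term for $(j,s)$ is

$$\Big\|\frac{c(s)}d\,a-c\Big\|_1\le|c(s)-d|+\|a-c\|_1\le2e_{j,s}.$$

If $d=0$, the term is $c(s)\le e_{j,s}$. Finally, $\sum_{j,s}e_{j,s}\le\mathrm{err}(D,Y)$. ∎

### A.4 Proof of Theorem 2

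**Size of the noise.** Every value in $C_H$ has count above $T$, so $|C_H|\le m$. By Fact 1, there are at most $2tm^w\le W$ counters. With $\rho=e^{-\alpha/2}$, each noise variable satisfies

$$\mathbb E\,e^{\alpha|\xi|/2}=(1+\rho)^2/(1+\rho^2)\le2 .$$

Replacing negative results by 0 does not increase the error. So when $Y$ is computed from $D$, the inequalities of Jensen and Markov give

$$\mathbb E\,\mathrm{err}(D,Y)\le2W/\alpha,\qquad \Pr[\mathrm{err}(D,Y)>4W/\alpha]\le2^We^{-2W}\le e^{-W}=:\delta_2 . \tag{6}$$

**Simulation.** By Lemma 3, Lemma 4 and (6),

$$\mathrm{TV}(\mathcal R(P^N),P^n)\le\frac{tn^2}{2N}+\frac{4nW}{\alpha N}\le\frac{5nW}{\alpha N}\le\eta .$$

Applying $\mathcal M$ cannot increase this distance.

It remains to prove privacy. Let $D'$ be obtained from an arbitrary dataset $D$ by replacing a record $z$ with $z'$. Fix an event $E$, and define $G$ as in Section A.2.

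**Privacy of $Y$.** The replacement affects at most $2|\mathcal H|$ coins in Step 1, and changes the count behind each by one. If both counts lie in $(T,3T)$, both outcomes of the coin change in probability by a factor at most $e^\alpha$. Otherwise the two coins are within total variation $e^{-\alpha(T-1)}$.

Given the sets $C_H$, each record contributes to at most one counter per bag. So Step 2 is $(2t\alpha,0)$-DP. By composition, $Y$ is $(\epsilon/4,\delta_1)$-DP with $\delta_1=2\ell e^{-\alpha(T-1)}$.

We have $\alpha T\ge1024\,nW/m\ge2048\,\ell n$ and $W\ge2048\,\ell n$. Since $r\le\ell$, it follows that

$$2\delta_1+\delta_2\le\tfrac12e^{-6rn}. \tag{7}$$

**The fitted models differ only on a few rare cells.** Fix $Y$ and a bag $j$, and compare the functions $\tilde q_j$ built from $D$ and from $D'$.

- If $s$ is not common, they agree on the extensions of $s$ unless $s\in\{z_{S_j},z'_{S_j}\}$. All records extending such an $s$ lie in one rare cell. This accounts for at most two cells.
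- If $s$ is common, then $d_j(s)$ and the weights of the common tuples depend only on $Y$. Over all the lists of bag $j$, at most one item is deleted and at most one is inserted. Each of these operations changes the kept multiplicity of at most two tuples. These tuples are not common, so the records extending each of them lie in one rare cell. This accounts for at most four cells.

Hence $Q_{D,Y}=Q_{D',Y}$ outside a union $U$ of at most $6t$ rare cells.

**Deleting those cells.** Suppose that $Y$ is a possible summary of $D$ and that $\mathrm{err}(D,Y)\le4W/\alpha$. Then $\mathrm{err}(D',Y)\le4W/\alpha+2t\le5W/\alpha$. Every rare cell contains fewer than $3T$ records of $D$, and so at most $4T$ records of $D'$.

By Lemma 4, both $Q_{D,Y}$ and $Q_{D',Y}$ are nonzero, and both fitted distributions give $U$ probability at most

$$\frac{24t}{m}+\frac{10W}{\alpha N}\le\frac1{64n}+\frac1{64n}=\frac1{32n}.$$

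The two distributions coincide after conditioning on $U^c$. Two applications of Lemma 2(a), with $\kappa\le2\epsilon$, give

$$G(\tilde P_{D,Y})\le e^{\epsilon/4}\,G(\tilde P_{D',Y}). \tag{8}$$

**Absorbing the failure probabilities.** Let $G_0=\inf_{\mathcal P}G$ and $\Delta=\sup_{\mathcal P}G-G_0$. By Lemma 2(b) and convexity in $\epsilon\in(0,1]$,

$$\Delta\le(e^{6rn\epsilon}-1)G_0\le\epsilon\,e^{6rn}G_0. \tag{9}$$

Write $h(Y)=G(\tilde P_{D,Y})$ and $h'(Y)=G(\tilde P_{D',Y})$. Let $\mathbb E_D$ and $\mathbb E_{D'}$ denote expectations over $Y$ computed from $D$ and from $D'$. We always have $h\le h'+\Delta$, so (6) and (8) give

$$\mathbb E_Dh\le e^{\epsilon/4}\,\mathbb E_Dh'+\delta_2\Delta .$$

The function $h'-G_0$ takes values in $[0,\Delta]$. So the privacy of $Y$ gives

$$\mathbb E_Dh'\le e^{\epsilon/4}\,\mathbb E_{D'}h'+\delta_1\Delta .$$

Combine these two inequalities with (7), (9) and $G_0\le\mathbb E_{D'}h'$:

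$$\mathbb E_Dh\le e^{\epsilon/2}\,\mathbb E_{D'}h'+(2\delta_1+\delta_2)\Delta\le(e^{\epsilon/2}+\epsilon/2)\,\mathbb E_{D'}h'\le e^\epsilon\,\mathbb E_{D'}h' .$$

Finally, $\mathbb E_Dh=\Pr[\mathcal M(\mathcal R(D))\in E]+\delta/\kappa$, and likewise for $D'$. Since $\kappa=e^\epsilon-1$,

$$\Pr[\mathcal M(\mathcal R(D))\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal R(D'))\in E]+\delta .$$

∎

### A.5 Proof of Theorem 3

Constants in this proof may depend on the schema, $\epsilon$ and $\epsilon'$.

**Domains.** Let $B$ be a bag with $\rho^*(B)=w$. By linear programming duality, there are numbers $x_a\ge0$ for $a\in B$ such that $\sum_ax_a=w$ and $\sum_{a\in H}x_a\le1$ for all scopes $H\subseteq B$. Put $x_a=0$ for $a\notin B$. Since $\mathcal H$ is closed under subsets, the inequality then holds for every scope.

Let $m=c_1n/\log^2n$, where $c_1\in(0,1)$ is a small constant chosen below. Take $|A_a|=\lfloor2m^{x_a}\rfloor$, and call one element of each domain 0. For large $n$, we have $|A_B|\ge m^w$, and $|A_H|\le2^rm$ for every scope $H$. Attributes outside $B$ are binary.

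**The task.** Let $O\subseteq A_B$ consist of the tuples whose set of nonzero coordinates is empty or is a scope. Then $|O|\le\ell2^rm$. Since $w>1$, for large $n$ the set $A_B\setminus O$ contains $J=\lfloor m^w/40\rfloor$ disjoint groups $F_1,\dots,F_J$ of 20 tuples each.

An instance is a set $V=\{v_1,\dots,v_J\}$ with $v_g\in F_g$. Put $\zeta=4/n$. Under $P_V$, the $B$-projection of a record has law

$$(1-\zeta)\,\mathrm{Unif}(O)+\zeta\,\mathrm{Unif}(V),$$

and the other attributes are independent and uniform. Thus $P_V\in\mathcal P$. The correct answers are the elements of $V$.

**Part 1.** Let $\varphi(D)$ be the least $B$-projection of a record of $D$ that lies outside $O$, in a fixed order of $A_B$. If there is none, let it be the zero tuple. Use Example 1 with $\Omega=A_B$ and $\beta=1/20$. Then $L=O(\log n)$, so the least $K$ allowed by Theorem 1 is $O(\log^2n)$. These bounds are uniform in $c_1$.

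Consider a cell $\{z_H=u\}$. The tuple that equals $u$ on $H\cap B$ and 0 elsewhere lies in $O$. So the cell has probability at least

$$(1-\zeta)2^{-r}/|O|\ge1/(2\ell4^rm).$$

Choose $c_1$ so small that the expected count of every cell is at least $2K$. By the Chernoff bound, a given cell has fewer than $K$ records with probability at most $e^{-K/4}$. There are $O(n)$ cells and $K\ge600\log(2n)$, so the dataset is $K$-full with probability $1-o(1)$.

With probability at least $1-e^{-4}$, some record projects into $V$, and then $\varphi(D)\in V$. The total error probability is at most $e^{-4}+1/20+o(1)<0.1$.

**Part 2.** Let $\mathcal M'$ be per-entry $(\epsilon',\delta)$-DP on $N$ records, and correct with probability at least $0.2$ on every instance. Choose the $v_g\in F_g$ independently and uniformly, and draw $D\sim P_V^N$. Put $\theta=e^{r\epsilon'}$ and $\lambda=N\zeta/J$.

If $\lambda>1/(4\theta)$, then $N>nJ/(16\theta)$ and we are done. So assume $\lambda\le1/(4\theta)$.

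Let $X_g$ be the number of records whose $B$-projection lies in $F_g$. It is binomial with mean $\lambda$, and independent of $V$. Hence

$$\Pr[X_g=0]\ge\tfrac34,\qquad \mathbb E\,\theta^{X_g}\le e^{\lambda(\theta-1)}\le1+2\lambda\theta\le\tfrac32 .$$

Form $D^g$ by replacing those $X_g$ records with fresh draws from $P_V(\cdot\mid z_B\notin F_g)$. Given $V$, the dataset $D^g$ is independent of $X_g$, and it has the law of $D$ conditioned on $X_g=0$. That law does not depend on $v_g$. Therefore

$$\Pr[\mathcal M'(D^g)=v_g]=\tfrac1{20}\Pr[\mathcal M'(D^g)\in F_g]\le\tfrac1{15}\Pr[\mathcal M'(D)\in F_g].$$

The datasets $D$ and $D^g$ differ in at most $rX_g$ entries. Group privacy and independence give

$$\Pr[\mathcal M'(D)=v_g]\le\mathbb E\,\theta^{X_g}\cdot\Pr[\mathcal M'(D^g)=v_g]+\delta\,\frac{\mathbb E\,\theta^{X_g}-1}{e^{\epsilon'}-1}\le\frac{\Pr[\mathcal M'(D)\in F_g]}{10}+\frac{2\lambda\theta\delta}{e^{\epsilon'}-1}.$$

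Sum over the disjoint groups, using $J\lambda=4N/n$:

$$0.2\le\Pr[\mathcal M'(D)\in V]\le0.1+\frac{8\theta\,\delta N}{(e^{\epsilon'}-1)\,n}.$$

This forces $\delta>0$ and $N\ge(e^{\epsilon'}-1)\,n/(80\,\theta\delta)$, which completes the proof. ∎
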